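# A sharp convergence test for the regularized CQ algorithm at a tangency

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized CQ algorithm of Tian and Zhang multiplies the Tikhonov term $\beta_nx_n$ by a self-adaptive stepsize. We ask what the iterates do when this stepsize is unbounded. We answer this for problems with one real unknown and $C=\mathbb R$, in which the range of the operator touches an analytic convex body with contact of order $m$. We assume that $\beta_n\to0$, that $\beta_{n+1}/\beta_n\to1$, and that the relaxation parameters stay in a compact subset of $(0,2)$.

If the contact is at the origin, almost every orbit converges when $\sum\beta_n^{1/((2m-2)(2m-3))}<\infty$, and almost every orbit is dense in $\mathbb R$ otherwise. In both cases the iterates converge in probability for any initial density, and for $m=2$ they have a Cauchy limit law after rescaling. If the contact is elsewhere, every orbit converges or stops at the solution.

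In Hilbert spaces of dimension at least two, we also show that a nonzero operator guarantees convergence of all non-terminating orbits, for all consistent problems and standard parameters, exactly when it is surjective.

**MSC:** 47J25; 65K10; 37E05; 60F20

**Keywords:** split feasibility problem; regularized CQ algorithm; self-adaptive stepsize; zero-one law; Boole transformation

## 1 Introduction

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $C\subset H_1$ and $Q\subset H_2$ are closed and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of $S=C\cap A^{-1}Q$. We assume $S\ne\emptyset$ and put

$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax.$$

In 2002, Byrne [2] proposed the CQ algorithm, which is gradient projection for $f$. In 2010, Xu [3] regularized it to reach the minimum-norm solution $P_S0$. In 2012, López et al. [4] removed the need to know $\|A\|$ by using a stepsize of Polyak type [5]. In 2017, Tian and Zhang [6] combined the two devices:

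$$x_{n+1}=P_C\big(x_n-\lambda_n(\nabla f(x_n)+\beta_nx_n)\big),\qquad \lambda_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2}.\tag{1.1}$$

The iteration terminates if $\nabla f(x_n)=0$. Theorem 3.1 of [6] asserts convergence to $P_S0$ whenever

$$\beta_n\in(0,1),\quad \beta_n\to0,\quad \sum\beta_n=\infty,\quad \varepsilon\le\rho_n\le4-\varepsilon.\tag{1.2}$$

In (1.1), the pull towards the origin has weight $\lambda_n\beta_n$, which the user does not control. The proof in [6] treats this weight as a null sequence in $(0,1)$. However, the stepsize has a pole where the range of $A$ is tangent to $Q$. This raises the following question.

*What does a typical orbit do at a tangency, and exactly how fast must $\beta_n$ decay for it to converge?*

We answer it for a line touching an analytic convex body, with $\beta_{n+1}/\beta_n\to1$ and $\varepsilon\le\rho_n\le2-\varepsilon$. For example, take

$$C=\mathbb R,\qquad Ax=(x,0),\qquad Q=\{y\in\mathbb R^2:y_1^2+(y_2-1)^2\le1\},\tag{1.3}$$

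with $\rho_n=1$ and $\beta_n=(n+2)^{-\sigma}$, $\sigma>0$. If $x_0$ has a density, then $x_n/\sqrt{2\beta_n}$ tends in law to the standard Cauchy distribution, so $x_n\to0$ in probability. Yet almost every orbit is dense in $\mathbb R$ when $\sigma\le2$, and almost every orbit converges when $\sigma>2$. For contact of order four, the threshold rises from $2$ to $30$. In these examples the condition $\sum\beta_n=\infty$ forces divergence, so the theorem of [6] needs a further hypothesis. Theorem 3.5 identifies the exact hypothesis on the operator.

Two earlier results are close to ours. Orabona and D'Orazio [7, Proposition 3] showed that Polyak's method for $x^2/2+a$, run with the wrong optimal value $0$, almost never converges. Their iteration is the fixed Boole-type map $x/2-a/x$. Here the optimal value is correct and the perturbation vanishes, so either outcome can occur.

Benini et al. [8, Theorems E and F] gave series criteria for convergence and for density of boundary orbits of compositions of inner functions, extending a dichotomy of Aaronson, Doering and Mañé. Their criteria cover the leading-order model of (1.3), but our maps are not inner in general. The map for (1.3) has a branch point at $i$, and higher-order contact produces a multiple real pole.

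We use invariant cones of densities and dynamical Borel–Cantelli arguments, both standard tools (see [9, 10]). The main work is to construct metrics that control distortion at all scales as $\beta_n\to0$.

## 2 Preliminaries

We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, and $X\asymp Y$ if also $Y\lesssim X$. The letters $c,c'$ denote positive constants. "Almost every" refers to Lebesgue measure. Firm nonexpansiveness of $I-P_Q$ gives

$$\langle\nabla f(x),x-z\rangle\ge2f(x),\qquad z\in S.\tag{2.1}$$

**Lemma 2.1** (See [11]) *Let $b_n\ge0$ and $b_{n+1}\le(1-t_n)b_n+t_n\delta_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\delta_n\le0$. Then $b_n\to0$.*

**Lemma 2.2** (See [12]) *If $\sum\mathbb P(D_n)=\infty$ and $\mathbb P(D_n\cap D_j)\le M\,\mathbb P(D_n)\mathbb P(D_j)$ for $n\ne j$, then infinitely many $D_n$ occur with probability at least $1/M$.*

For $\operatorname{Im}\zeta>0$, let $\pi_\zeta(x)=\operatorname{Im}\zeta/(\pi|x-\zeta|^2)$ be the Cauchy density. These densities span a dense subspace of $L^1(\mathbb R)$, because a bounded function with zero Poisson integral vanishes.

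**Lemma 2.3** (See [13]) *For $a,b>0$, the map $U(x)=ax-b/x$ sends the density $\pi_\zeta$ to $\pi_{U(\zeta)}$.*

For an even integer $m\ge2$, set

$$k=2m-2,\quad l=2m-3,\quad U_\tau(u)=(1-\tau)u-\tau u^{-l},\quad \psi(u)=(1+u^k)^{-1/l}.$$

**Lemma 2.4** *For each compact $\mathcal T\subset(0,2/m)$ there is $\kappa>0$ such that*

$$\psi(U_\tau(u))\,U_\tau'(u)\ge(1+3\kappa)\psi(u),\qquad u\ne0,\ \tau\in\mathcal T.$$

*Proof* Put $a=1-\tau$ and $t=u^{-k}$. The $l$th power of $\psi(U_\tau)U_\tau'/\psi$ is

$$\frac{(a+l\tau t)^l(1+t)}{t+(a-\tau t)^{l+1}}.$$

This extends continuously to $(t,\tau)\in[0,\infty]\times\mathcal T$, with values $1/a>1$ at $t=0$ and $l^l/\tau>1$ at $t=\infty$. By compactness, it suffices to show that

$$\sum_jc_jt^j:=(a+l\tau t)^l(1+t)-(a-\tau t)^{l+1}>t\qquad(t>0).$$

For $l=1$, the difference of the two sides is $a\tau(1+t)^2$.

Otherwise $l\in\{5,9,13,\dots\}$. The first product dominates $(a+\tau t)^{l+1}$ coefficientwise, so all $c_j\ge0$. Also $c_0=\tau a^l>0$ and $c_1\ge h(\tau):=a^{l-1}(l^2\tau+a)$. Thus we are done wherever $h\ge1$. The function $h$ is log-concave, $h(0)=1$, and

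$$h(2/m)=\Big(\frac{l-1}{l+3}\Big)^{l-1}\frac{4l^2+l-1}{l+3}.$$

For $l\ge17$ this exceeds $e^{-4}(4l-11)>1$. For $l=13$ and $l=9$ it equals $43(3/4)^{12}>1$ and $21248/19683>1$, respectively.

For $l=5$ we have $h(2/5)>1$ and $h(1/2)=13/16$, so only $\tau\in[2/5,1/2]$ remains. There $c_1\ge13/16$, $c_0\ge1/80$ and $c_2\ge250a^3\tau^2\ge5$. Hence $c_0+c_2t^2\ge t/2$, which is enough. □

**Lemma 2.5** *Let $Q\subset\mathbb R^d$ be a compact convex body with smooth boundary, let $v\neq0$, and put $\phi(x)=\operatorname{dist}(xv,Q)$. As $|x|\to\infty$,*

$$\phi\asymp|x|,\quad |\phi'|\asymp1,\quad x\phi'-\phi=O(1),\quad |\phi''|+|\phi'''|=O(|x|^{-3}).$$

*Proof* Write $xv=q+\phi\mathbf n$, where $q=P_Q(xv)$ and $\mathbf n$ is the outer unit normal at $q$. Then $\phi'=\langle v,\mathbf n\rangle$ and $x\phi'-\phi=\langle q,\mathbf n\rangle$. Since $q$ is bounded, the first three claims follow, and $w:=v-\phi'\mathbf n=(q-\langle q,\mathbf n\rangle\mathbf n)/x=O(1/|x|)$.

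Let $B$ be the positive semidefinite shape operator at $q$, extended by zero along $\mathbf n$. Put $E=(I+\phi B)^{-1}$ and $G=BE$, so that $\|E\|\le1$ and $\|G\|\le1/\phi$. Differentiation gives

$$q'=Ew,\quad \mathbf n'=Gw,\quad \phi''=\langle Gw,w\rangle,\quad G'=EB'E-\phi'G^2.$$

As $\|B'\|\lesssim\|q'\|$, we get $G'=O(1/|x|)$ and $w'=O(x^{-2})$. The last claim follows. □

## 3 Main results

Up to and including Theorem 3.4, we make two assumptions.

* **(T)** $H_1=C=\mathbb R$ and $Ax=xv$ with $0\ne v\in\mathbb R^d$. The set $Q\subset\mathbb R^d$ is a compact convex body with real-analytic boundary. The line $\mathbb Rv$ meets $Q$ but not its interior.
* **(R)** $\beta_n\in(0,1)$, $\beta_n\to0$ and $\beta_{n+1}/\beta_n\to1$.

The signed distance to $\partial Q$ is analytic near the complement of the interior of $Q$. Hence the convex function $\phi(x)=\operatorname{dist}(xv,Q)$ is analytic on $\mathbb R$. It therefore has a single zero $z$, and

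$$\phi(x)=\alpha(x-z)^m+O(|x-z|^{m+1})$$

with $\alpha>0$ and $m$ even. We call $m$ the order of contact. With $k$ and $l$ as in Section 2, put

$$s_n=\Big(\frac{\beta_n}{m\alpha^2}\Big)^{1/k}.$$

Since $f=\phi^2/2$, the iteration (1.1) takes the following form.

**Algorithm 3.1** Choose $x_0\in\mathbb R$. As long as $x_n\ne z$, set

$$x_{n+1}=F_n(x_n),\qquad F_n(x)=x-\frac{\rho_n}2\Big(\frac{\phi(x)}{\phi'(x)}+\frac{\beta_nx}{\phi'(x)^2}\Big).$$

**Theorem 3.1** *Assume* (T), (R), *$z=0$ and $\varepsilon\le\rho_n\le2-\varepsilon$ for some $\varepsilon>0$.*

(i) *Let $R_n>0$ satisfy $R_{n+1}/R_n\to1$ and $R_n/s_n\to\infty$. If*

$$\sum_n(s_n/R_n)^{1/l}<\infty,$$

*then $x_n/R_n\to0$ for almost every $x_0$. Otherwise, for almost every $x_0$, every real number is a cluster point of $\{x_n/R_n\}$.*

(ii) *If $x_0$ is random with a density, then $\{\log|x_n/s_n|\}$ is tight. In particular, $x_n\to0$ in probability.*

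(iii) *If $x_0$ has a density and $m=2$, then the law of $x_n/s_n$ converges in total variation to the standard Cauchy law.*

*Proof* Each $F_n$ is analytic and nonconstant on both half-lines, so preimages of null sets are null. We may therefore start at any large time $N$, and we may ignore terminating orbits.

**Step 1. Estimates for the maps.** Put

$$\tau_n=\frac{\rho_n}{2m},\quad p=\frac{m\phi}{x\phi'},\quad W=\Big(\frac{m\alpha}{\phi'}\Big)^2,\quad \nu(x)=\min\{|x|,1/|x|\}.$$

Then

$$F_n(x)=x\Theta_n(x),\qquad \Theta_n=1-\tau_np-\tau_ns_n^kW.\tag{3.1}$$

The functions $p$ and $x^kW$ are smooth and equal $1$ at $0$. Convexity gives $p\le m$ and $(xp)'=m(1-\phi\phi''/\phi'^2)\le m$. Moreover,

$$(\log p)'=\frac{x\phi'-\phi}{x\phi}-\frac{\phi''}{\phi'}.$$

By Lemma 2.5, at infinity we have $p\to m$, $p'=O(x^{-2})$ and $p''=O(|x|^{-3})$. Thus the following holds.

* **(H)** The function $p$ is smooth, $p(0)=1$ and $|xp'|+|x^2p''|\lesssim\nu$. The $\tau_n$ lie in a compact subset of $(0,2/m)$. For some $\eta>0$, we have $\eta\le1-\tau_np\le1-\eta$ and $1-\tau_n(xp)'\ge\eta$.

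The rest of the proof uses no other information about $p$ and $\tau_n$. From the expansion at $0$ and Lemma 2.5,

$$0<W\lesssim1+x^{-k},\quad |xW'|+|x^2W''|\lesssim x^{-k}+\nu,\quad -(xW)'\ge cx^{-k}-c'.$$

Write $u=x/s_n$ and $u_+=F_n(x)/s_{n+1}$. For large $n$ and all $x\ne0$, it follows that

$$\eta/2-c'u^{-k}\le\Theta_n\le1-\eta,\qquad |F_n(x)|\le(1-\eta)|x|+c's_n|u|^{-l},\tag{3.2}$$

$$F_n'\asymp1+u^{-k},\qquad |x\Theta_n'|+|xF_n''|\lesssim u^{-k}+\nu(x).\tag{3.3}$$

In particular, $F_n$ maps each open half-line increasingly onto $\mathbb R$. For a large constant $L$ and large $n$, we also have

$$\Theta_n\ge\eta/4\quad\text{and}\quad\eta/8\le u_+/u\le1-\eta/2\qquad\text{if }|u|\ge L.\tag{3.4}$$

Finally,

$$u_+-U_{\tau_n}(u)\to0\quad\text{in }C^1\text{ on compact subsets of }\{u\ne0\}.\tag{3.5}$$

**Step 2. Expanding metrics.** For constants $\theta\in(0,1]$ and $M>0$ chosen below, define

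$$\hat\psi(u)=\psi(u)+\frac{\theta}{\max\{1,|u|\}},\quad \chi(x)=e^{-M|x|/(1+|x|)},\quad \Psi_n(x)=\frac{\hat\psi(x/s_n)\chi(x)}{s_n}.$$

Then $\Psi_n\asymp1/(s_n+|x|)$. We claim that, for large $n$ and all $x\neq0$,

$$\Lambda_n(x):=\frac{\Psi_{n+1}(F_n(x))F_n'(x)}{\Psi_n(x)}\ge1+c\Big(\frac1{|u|}+\nu(x)\Big).\tag{3.6}$$

*Case 1: $|u|\ge L$.* Here

$$\Lambda_n=\frac{F_n'}{\Theta_n}\cdot\frac{\theta+|u_+|\psi(u_+)}{\theta+|u|\psi(u)}\cdot\frac{\chi(F_n(x))}{\chi(x)}.$$

The first factor equals $1+x\Theta_n'/\Theta_n$ and is bounded away from zero. By (3.3), its logarithm is at least $-c'(u^{-k}+\nu)$.

We have $|u|\psi(u)\sim|u|^{-1/l}$. So by (3.4), for large $L$ the logarithm of the second factor is at least $c|u|^{-1/l}$, uniformly in $\theta\in(0,1]$.

The logarithm of the third factor is at least $M\eta|x|/(1+|x|)^2\ge M\eta\nu/4$.

Since $1/l\le1<k$, we can fix $L$ and $M$, independently of $\theta$, so that (3.6) holds in this case. Now take $\kappa$ from Lemma 2.4 and fix $\theta$ with $(1+2\kappa)\theta\le\kappa\psi(L)$.

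*Case 2: $|u|\le\delta$.* For $|u|\le1$, (3.2) and (3.3) give $\hat\psi(u_+)\gtrsim|u|^l$ and $F_n'\gtrsim u^{-k}$. Hence $\Lambda_n\gtrsim1/|u|$, which gives (3.6) for a small fixed $\delta$.

*Case 3: $\delta\le|u|\le L$.* Lemma 2.4 and the choice of $\theta$ give

$$\hat\psi(U_{\tau_n}(u))U_{\tau_n}'(u)\ge(1+3\kappa)\psi(u)\ge(1+2\kappa)\hat\psi(u).$$

In this range $x$ and $F_n(x)$ tend uniformly to $0$. So (3.5) gives $\Lambda_n\ge1+\kappa$ for large $n$, and (3.6) is proved.

**Step 3. Invariant cones.** Let $\mathcal K_n$ be the cone of positive integrable $C^1$ functions $h$ on $\mathbb R$ with $|h'|\le K\Psi_nh$. For large $K$, it contains $\pi_{iR}$ whenever $R\ge s_n$.

Either branch of $F_n$ sends $h\in\mathcal K_n$ to the function $\tilde h$ given by $\tilde h(F_n(x))=h(x)/F_n'(x)$. By (3.3), $|F_n''|/F_n'\le c'(1/|u|+\nu)\Psi_n$. Thus, for $K$ large, (3.6) yields

$$|(\log\tilde h)'(F_n(x))|\le\frac{\big(K+c'(1/|u|+\nu)\big)\Psi_n(x)}{F_n'(x)}\le K\Psi_{n+1}(F_n(x)).$$

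So each branch, and hence $F_n$ itself, sends $\mathcal K_n$ into $\mathcal K_{n+1}$. If $h\in\mathcal K_n$ is a probability density, then $g(u)=s_nh(s_nu)$ satisfies

$$|g'|\lesssim g,\qquad\text{and therefore}\qquad g\lesssim1.\tag{3.7}$$

**Step 4. Cylinders.** Fix a large $N$, and give $x_N$ the standard Cauchy law $\mathbb P$. A *cylinder* $Z$ is the set of $x_N$ for which $x_N,\dots,x_{j-1}$ have prescribed signs. It is an interval, and $x_N\mapsto x_j$ maps it onto $\mathbb R$.

Under $\mathbb P_Z=\mathbb P(\cdot\mid Z)$, the density of $x_n$ lies in $\mathcal K_n$ for $n\ge j$. Let $g_n$ be the density of $u_n=x_n/s_n$, and put $b=1/(2l)$. By (3.2),

$$|u_{n+1}|^b\le(1-\eta/2)^b|u_n|^b+c'|u_n|^{-1/2}.$$

The last term has bounded expectation by (3.7). So the moments of order $b$ are finite under $\mathbb P$, hence under $\mathbb P_Z$. Iterating the inequality, we find that for all large $n$ (depending on $Z$),

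$$\mathbb E_Z|u_n|^b\lesssim1,\qquad g_n\asymp1\ \text{ on }[-1,1].\tag{3.8}$$

The second bound follows from the first, Markov's inequality and (3.7). The constants do not depend on $Z$.

Next we show that nested cylinders shrink to points. If not, some nondegenerate compact interval has images $Y_n$ that never contain $0$. Let $y_n$ be the endpoint of $Y_n$ of larger modulus. If $|y_n|\ge Ls_n$, then monotonicity and (3.4) give $y_{n+1}=F_n(y_n)$ and $|y_{n+1}|/s_{n+1}\le(1-\eta/2)|y_n|/s_n$. Hence $Y_n\subset[-Ls_n,Ls_n]$ infinitely often.

At those times $\int_{Y_n}\Psi_n$ is bounded. But by (3.6) this integral never decreases, and at each such time it is multiplied by at least $1+c/L$. This is a contradiction.

Thus the cylinders generate the Borel sets modulo null sets. By martingale convergence, an event $D$ with $\inf_Z\mathbb P_Z(D)>0$ has probability one.

**Step 5. Proof of (i) and (ii).** Put $a_n=(s_n/R_n)^{1/l}$, so that $a_n\to0$.

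Suppose $\sum a_n<\infty$. By (3.7) and the Borel–Cantelli lemma, almost surely, for each positive integer $T$, we eventually have $|u_n|\ge Ta_n$. Then (3.2) gives

$$|x_{n+1}|\le(1-\eta)|x_n|+c'T^{-l}R_n.$$

Hence $\limsup|x_n|/R_n\lesssim T^{-l}$ for every $T$, and so $x_n/R_n\to0$.

Suppose $\sum a_n=\infty$. Fix a nondegenerate compact interval $J$ with $0\notin J$. The constants below may depend on $J$ but not on $Z$. Let $I_n$ be the $F_n$-preimage of $R_{n+1}J$ in the half-line whose sign is opposite to that of $J$. On $I_n$ we have $\Theta_n<0$, so $|u|<L$, and (3.1) gives

$$F_n(x)=-\tau_ns_nu^{-l}(1+O(s_n))+O(s_n).$$

Since $|F_n|\asymp R_n$ on $I_n$ and $R_n/s_n\to\infty$, we obtain $|u|\asymp a_n$ and $F_n'\asymp a_n^{-k}$ there. Therefore $|I_n|\asymp R_na_n^k=s_na_n$. By (3.8), the event $D_n=\{x_n\in I_n\}$ satisfies $\mathbb P_Z(D_n)\asymp a_n$ for large $n$.

The measure $\mathbb P_Z(D_n,\ x_{n+1}\in\cdot\,)$ is supported in $R_{n+1}J$ and has density $\lesssim a_n^k/s_n=a_n/R_n$. It is thus dominated by a constant times $a_n\pi_{iR_{n+1}}$, and $\pi_{iR_{n+1}}\in\mathcal K_{n+1}$. By Step 3, its image at any time $j>n$ has density $\lesssim a_n/s_j$. Hence

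$$\mathbb P_Z(D_n\cap D_j)\lesssim a_na_j.$$

By Lemma 2.2 and Step 4, almost surely infinitely many $D_n$ occur, so $x_n/R_n\in J$ infinitely often. Taking all $J$ with rational endpoints proves (i).

Under $\mathbb P$, statement (ii) follows from (3.7) and (3.8). It passes to every initial law with a density by absolute continuity.

**Step 6. Proof of (iii).** Let $m=2$ and fix $Z$. By (3.7) and (3.8), the $g_n$ are bounded, equi-Lipschitz and tight. So they form a relatively compact subset of $L^1$.

Let $g^{(0)}$ be a cluster point. Along a diagonal subsequence of indices $n$, we have $g_{n-j}\to g^{(j)}$ and $\tau_{n-j}\to\tau^{(j)}$ for every $j\ge0$. Testing against bounded continuous functions and using (3.5), we see that

$$V_j=U_{\tau^{(1)}}\circ\dots\circ U_{\tau^{(j)}}$$

sends $g^{(j)}$ to $g^{(0)}$.

In the coordinate $w=(\zeta-i)/(\zeta+i)$, the map $U_\tau$ becomes

$$w\mapsto w\,\frac{w+1-2\tau}{1+(1-2\tau)w}.$$

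With $\gamma=\sup_n|1-2\tau_n|<1$, each step multiplies $|w|<1$ by at most $(|w|+\gamma)/(1+\gamma|w|)$. Hence $V_j(\zeta)\to i$ whenever $\operatorname{Im}\zeta>0$.

By Lemma 2.3, the push-forwards satisfy $(V_j)_*g\to(\int g)\pi_i$ in $L^1$ for $g$ in the dense span of the $\pi_\zeta$. They are contractions of $L^1$, so the convergence holds for all $g$, uniformly on compact sets. Therefore $g^{(0)}=\pi_i$, and $g_n\to\pi_i$.

Finally, linear combinations of the laws $\mathbb P_Z$ approximate every absolutely continuous law in total variation. This proves (iii). □

**Corollary 3.2** *Under the assumptions of Theorem* 3.1*, almost every orbit converges to $0$ if*

$$\sum_n\beta_n^{1/((2m-2)(2m-3))}<\infty,\tag{3.9}$$

*and almost every orbit is dense in $\mathbb R$ otherwise. If $\beta_n=(n+2)^{-\sigma}$ with $\sigma>0$, then for almost every $x_0$,*

$$\limsup_{n\to\infty}\frac{\log|x_n|}{\log n}=2m-3-\frac{\sigma}{2m-2}.$$

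*Proof* Apply Theorem 3.1(i) with $R_n=1$, and then with $R_n=(n+2)^\gamma$ for $\gamma>-\sigma/k$. □

Non-convergence persists over the whole relaxation range of [6].

**Theorem 3.3** *Assume* (T), (R), *$z=0$ and $\varepsilon\le\rho_n\le4-\varepsilon$. If* (3.9) *fails, in particular if $\sum\beta_n=\infty$, then almost every orbit is non-terminating and has no finite limit.*

*Proof* By (3.1), $|x_{n+1}-x_n|\ge\tau_np(x_n)|x_n|$, so the only possible limit is $0$.

Take a smooth compactly supported $\omega$ equal to $1$ on $[-1,1]$, and put $\tilde p=1+(p-1)\omega(x/\delta)$. Then $|\tilde p-1|+|x\tilde p'|=O(\delta)$. The $\tau_n$ lie in a compact subset of $(0,2/m)\subset(0,1)$, so $\tilde p$ satisfies (H) for small $\delta$.

Let $\tilde F_n$ be given by (3.1) with $\tilde p$ in place of $p$. By Steps 1–5, for every large $N$, almost every orbit of these maps started at time $N$ is dense. An orbit of the $F_n$ that tends to $0$ is also an orbit of the $\tilde F_n$ from some large time $N$ on. Its value $x_N$ therefore lies in a null set depending only on $N$. Taking preimages and the union over $N$ finishes the proof. □

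Contact away from the origin gives different behaviour.

**Theorem 3.4** *Assume* (T), (R), *$z\ne0$ and $\varepsilon\le\rho_n\le2-\varepsilon$. Then every non-terminating orbit satisfies $|x_n-z|\asymp\beta_n^{1/(2m-1)}$.*

*Proof* We may assume $z>0$. Put $d_n=z-x_n$ and $\sigma_n=\beta_n^{1/(k+1)}$. As in Step 1,

$$d_{n+1}=\mu_nd_n+t_n(z-d_n),\qquad \mu_n\in[\eta,1-\eta],\quad t_n=\lambda_n\beta_n\asymp\beta_n(1+d_n^{-k}).$$

If $d_n<0$ for all large $n$, then $|d_n|$ decays geometrically while $|d_n|\ge t_nz\gtrsim\beta_n$. This contradicts (R), so $d_n>0$ for arbitrarily large $n$.

Let $n$ be large and $d_n>0$. If $d_n\le z/2$, then $d_{n+1}\gtrsim d_n+\beta_nd_n^{-k}\gtrsim\sigma_n$. If $d_n>z/2$, then $d_{n+1}\ge(\eta-t_n)d_n\gtrsim1$. By induction, $d_n\gtrsim\sigma_n$ from some time on. Then $t_n\lesssim\sigma_n$ and $d_{n+1}\le(1-\eta)d_n+c'\sigma_n$. By (R), this gives $d_n\lesssim\sigma_n$. □

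We now drop (T) and (R) and return to Hilbert spaces. The last theorem shows that unbounded orbits also occur when the solution differs from $P_C0$.

**Theorem 3.5** *Let $A\ne0$ and $\dim H_1\ge2$.*

(i) *If $A$ is surjective, $S\neq\emptyset$ and* (1.2) *holds, then every non-terminating orbit of* (1.1) *converges strongly to $P_S0$.*

(ii) *If $A$ is not surjective, there are $\beta^*>0$ and sets $C,Q$, with $S\ne\emptyset$ and $P_C0\notin S$, having the following property. Whenever* (1.2) *holds and $\sup\beta_n\le\beta^*$, some orbit is unbounded and stays at distance at least $2$ from $P_S0$.*

*Proof* (i) This is in essence the argument of [6]. Since $A^*$ is bounded below, $\lambda_n\asymp1$. So $t_n=\lambda_n\beta_n\to0$ and $\sum t_n=\infty$.

Put $z=P_S0$, $y_n=\lambda_n\nabla f(x_n)$ and $w_n=(1-t_n)(x_n-z)-y_n$. By (2.1), $\langle y_n,x_n-z\rangle\ge2\|y_n\|^2/\rho_n$. Hence, for large $n$,

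$$\|w_n\|^2\le(1-t_n)^2\|x_n-z\|^2-c\|y_n\|^2,\qquad \|x_{n+1}-z\|\le\|w_n-t_nz\|.$$

Thus $\{x_n\}$ is bounded, and $b_n=\|x_n-z\|^2$ satisfies the recursion of Lemma 2.1 with

$$\delta_n=-2\langle z,w_n\rangle+t_n\|z\|^2-c\|y_n\|^2/t_n.$$

Along any subsequence with $\delta_n\ge0$, we have $y_n\to0$, and so $f(x_n)=\|y_n\|\|\nabla f(x_n)\|/\rho_n\to0$. Its weak cluster points $\hat z$ therefore lie in $S$ and satisfy $\langle z,\hat z-z\rangle\ge0$. Hence $\limsup\delta_n\le0$, and Lemma 2.1 applies.

(ii) We first find orthonormal vectors $e_1,e_2$ and a set $Q$ such that, for $x=\xi e_1+\xi'e_2$, the residual $r=(I-P_Q)Ax$ has these properties:

* it depends only on $\xi$, and vanishes exactly when $\xi=1$;
* $A^*r\perp e_2$;
* $\Gamma(\xi):=\|r\|^2/\|A^*r\|^2\to\infty$ as $\xi\downarrow1$.

*Case 1: $A^*w=0$ for some unit vector $w$.* Take a unit vector $v$ in the range of $A$. Put $\gamma=\|A^*v\|$ and $e_1=A^*v/\gamma$, and take any unit vector $e_2\perp e_1$. Let

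$$Q=\{y:(\langle y,v\rangle-\gamma)^2+(\langle y,w\rangle-1)^2\le1\}.$$

Then $r$ is a multiple of $\gamma(\xi-1)v-w$, and the three properties follow.

*Case 2: $A^*$ is injective.* As $A$ is not surjective, the range of $A^*$ is not closed. So $A^*$ is not bounded below on any closed subspace of finite codimension. Choose unit vectors $w_0,w_1,\dots$ with $w_j$ orthogonal to $w_i$ and $AA^*w_i$ for $i<j$, and with $\gamma_j=\|A^*w_j\|\to0$. The vectors $A^*w_j$ are then orthogonal. Put

$$e_2=\frac{A^*w_0}{\gamma_0},\qquad e_1=\sum_{j\ge1}2^{-j/2}\frac{A^*w_j}{\gamma_j},\qquad \sigma_j=2^{-j/2}\gamma_j,$$

$$Q=\{y:|\langle y,w_j\rangle-\sigma_j|\le2^{-j}\sigma_j\text{ for all }j\ge1\}.$$

Then $r=\operatorname{sgn}(\xi-1)\sum_{j\ge1}\sigma_j(|\xi-1|-2^{-j})_+w_j$. Only large $j$ contribute when $\xi$ is near $1$, and the three properties follow.

In both cases let $C=\{\xi e_1+\xi'e_2:|\xi'|\le2\xi\}$. Then $P_S0=e_1$ and $P_C0=0\notin S$.

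For $\xi>1$, put $g=\langle A^*r,e_1\rangle$. By (2.1), $\|r\|^2\le(\xi-1)g$. With $\lambda_n=\rho_n\Gamma/2$, this gives

$$0<d_n:=\lambda_ng\le2(\xi-1),\qquad \Gamma\le(\xi-1)^2/\|r\|^2.$$

Since $\|r\|$ is convex in $\xi$ and vanishes at $1$, the function $\Gamma$ is bounded on $[2,\infty)$. Choose $\beta^*$ so that $t_n:=\lambda_n\beta_n\le1/10$ there.

Define continuous functions on $(1,\infty)$ by

$$T_n^+(\xi)=(1-t_n)\xi-\frac{d_n}5,\qquad T_n^-(\xi)=\frac{3(t_n-1)\xi-d_n}5.$$

Suppose $x_n=\xi(e_1\pm2e_2)$ lies on an edge of $C$. Then $x_{n+1}=P_C((1-t_n)x_n-d_ne_1)$. If $T_n^+(\xi)>0$, this point lies on the same edge and has first coordinate $T_n^+(\xi)$. If $T_n^-(\xi)>0$, it lies on the other edge and has first coordinate $T_n^-(\xi)$.

As $\xi\downarrow1$ we have $T_n^\pm\to\mp\infty$. On $[2,\infty)$ we have $T_n^+\ge\xi/2$ and $T_n^-<0$. So both functions take every value in $(1,\infty)$.

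Choose times $n_1<n_2<\cdots$ with $\sum_{n_j<n<n_{j+1}}\beta_n\to\infty$. Let $T_n=T_n^-$ at these times and $T_n=T_n^+$ at all others. Solving backwards gives arbitrarily long finite sequences $\xi_0,\xi_1,\dots$ in $(1,\infty)$ with $\xi_{n+1}=T_n(\xi_n)$.

These sequences satisfy $\xi_{n_j}<2$ and $\xi_n\le2\xi_{n+1}$. So for fixed $n$, the term $\xi_n$ stays bounded as the length grows. It also stays away from $1$, where $|T_n|\to\infty$. A diagonal argument now gives an infinite sequence, and hence an orbit on the edges of $C$ with $\|x_n-e_1\|\ge2$.

Finally, $\Gamma\ge\|A\|^{-2}$ gives $t_n\ge c\beta_n$. So $\xi_{n+1}\le e^{-c\beta_n}\xi_n$ between the chosen times. Since $\xi_{n_{j+1}}>1$, we conclude that $\xi_{n_j+1}\to\infty$. □

## 4 Conclusion

We have studied a line tangent to an analytic convex body, with $\beta_n\to0$, $\beta_{n+1}/\beta_n\to1$ and $\rho_n$ in a compact subset of $(0,2)$. In this setting, the position and order of the contact determine what the regularized CQ algorithm does. For contact at the origin, the series (3.9) separates almost sure convergence from almost sure density, and Theorem 3.1 gives the exact size of the excursions. For contact elsewhere, every non-terminating orbit converges at the exact rate $\beta_n^{1/(2m-1)}$.

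For contact at the origin with $\rho_n$ ranging up to $4-\varepsilon$, we have proved only the non-convergence half of the test. In general Hilbert spaces, Theorem 3.5 decides which operators admit divergent orbits, but not how common those orbits are. An analogue of (3.9) for general tangencies in several unknowns remains open.
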